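# UNIVERSAL PIECEWISE LINEAR REGRESSION OF INDIVIDUAL SEQUENCES: LOWER BOUND ON THE MEMORY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much memory is needed for logarithmic regret in $p$-th order piecewise linear regression of bounded sequences of length $n$. With one region, $O(p\ln n)$ bits suffice. With $J\ge2$ known regions, for example concentric ones, we prove that the requirement is $Jp^2$ bits, up to powers of $\ln n$. Every regressor with less memory, randomized or not, has regret of order at least $n^{1/2-\epsilon}$ on some individual sequence. Gradient descent attains the exponent $1/2$ with memory linear in $p$, so no subquadratic amount of memory improves that exponent. The same threshold holds for ordinary linear regression with arbitrary observation vectors.

*Index Terms*— Regression, piecewise linear, finite memory, least squares, minimax methods

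## 1. INTRODUCTION

Let $x^n$ and $y^n$ be individual sequences, scaled so that $|x[t]|\le1$ and $|y[t]|\le1$. At time $t$, a sequential regressor sees the window $\underline y[t]=[y[t],\ldots,y[t-p+1]]^{\mathrm T}$, outputs $\hat x[t]$, and then learns $x[t]$. It competes, under the squared loss, with a batch regressor that uses one weight vector in each of $J$ known regions of the observation space. Regularized least squares in each region has regret about $Jp\ln(n/J)$ [2, 3], and Zeitler, Singer and Kozat [1] gave a lower bound with the same leading term.

That regressor stores $J$ matrices of size $p\times p$. For one region, the shift structure of the windows reduces the storage to $O(p)$ numbers. With several regions, each matrix collects an irregular subset of the windows, and the structure is lost. Gradient descent, or LMS, stores only $Jp$ numbers, but its regret grows as $\sqrt n$. We show that nothing useful lies between these two methods in the worst case. Any improvement of the exponent $1/2$ requires essentially all the memory of least squares.

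Fast least squares algorithms for one region come from the signal processing literature [4]. The machine learning literature gives worst-case bounds for gradient descent [5, 6], and sketched second-order methods that are effective on nearly low-rank data [7]. Quadratic memory lower bounds for learning begin with Raz's theorem on parities [8]. Such bounds are known for computing a least squares solution in one pass [9], a task that a low-regret regressor need not perform. For isotropic Gaussian regression, limited memory raises the number of samples by a factor logarithmic in the precision [10, 11].

The closest result is due to Blanchard [13], following [12]. He showed that gradient descent is Pareto-optimal in memory and queries for finding a point of a convex set in $\mathbb R^d$ with a separation oracle. His exponent matches gradient descent only for nearly linear memory, and for randomized algorithms it vanishes at $d^{5/4}$ bits. Our bound keeps the optimal exponent up to nearly quadratic memory. It covers randomized regressors that never form a weight vector, on sequences fixed in advance.

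## 2. FINITE MEMORY REGRESSION AND UPPER BOUNDS ON THE REGRET

Let the Borel sets $\mathcal R_1,\ldots,\mathcal R_J$ partition $[-1,1]^p$, and write $s[t]=j$ if $\underline y[t]\in\mathcal R_j$. The samples in the first window count as part of $y^n$. Norms are Euclidean, or Frobenius for matrices, unless marked otherwise.

An *$S$-bit regressor* has a state $\sigma_t\in\{0,1\}^S$, with $\sigma_0$ fixed, and operates by

$$\hat x[t]=f_t(\sigma_{t-1},\underline y[t],\omega),\qquad \sigma_t=g_t(\sigma_{t-1},\underline y[t],x[t],\omega). \tag{1}$$

Here $f_t,g_t$ are arbitrary Borel functions and $\omega$ is a random seed independent of the data. The clock, the seed, the current window and all computation within a step are free. Clipping never increases the loss, so we assume $|\hat x[t]|\le1$. Define

$$R_n(S)=\inf\ \sup_{x^n,y^n}\left\{\mathrm E\sum_{t=1}^n(x[t]-\hat x[t])^2-\min_{\|w_j\|\le1}\sum_{t=1}^n\big(x[t]-w_{s[t]}^{\mathrm T}\underline y[t]\big)^2\right\}, \tag{2}$$

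where the infimum is over $S$-bit regressors. The following bounds are finite precision versions of known results.

**Proposition 1:** *There is an absolute constant $C_0$ such that, for $n\ge\max(p,J,2)$:*

*(a)* $R_n(C_0Jp^2\ln n)\le Jp\ln(1+n/J)+J+1$.

*(b)* $R_n(C_0Jp\ln n)\le4\sqrt{Jpn}+1$.

*(c) If $J=1$, then* $R_n(C_0p\ln n)\le p\ln(1+n)+2$.

*Proof.* (a) After identifying the region, round the samples toward zero to multiples of $1/(12pn)$. This changes the regret by at most 1. In each region run the regressor of [3] with regularization constant 1. Its regret against $w_j$ over $n_j$ visits is at most $\|w_j\|^2+p\ln(1+n_j)$. It stores only $\sum\underline y\,\underline y^{\mathrm T}$ and $\sum x\underline y$, whose entries have $O(\ln n)$ bits. Sum over the regions and use concavity.

(b) Replace the loss $a\mapsto(x-a)^2$ outside $[-1,1]$ by its tangents at $\pm1$. The result is convex and 4-Lipschitz, and it lies between the losses of the clipped and unclipped estimates. Projected gradient descent [6] in each region, with step $\alpha$, has total regret at most $J/(2\alpha)+8\alpha pn$. Take $\alpha=\sqrt{J/(16pn)}$. Rounding each iterate toward zero to $O(\ln n)$ bits per entry adds at most 1.

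(c) The matrix $\Gamma=\sum_{k\le t}\underline y[k]\underline y[k]^{\mathrm T}$ satisfies

$$\Gamma_{i+1,l+1}=\Gamma_{i,l}-y[t-i+1]\,y[t-l+1]+y[1-i]\,y[1-l].$$

It is therefore determined by its first row, the first window and the current window. Now use (a). ∎

## 3. LOWER BOUND ON THE REGRET FOR VECTOR OBSERVATIONS

We first treat a single region in which the window in Eq. (1) is replaced by an arbitrary vector $u_t\in\mathbb R^d$.

**Theorem 1:** *There is an absolute constant $c>0$, and for each $\epsilon\in(0,1/2)$ a constant $C$, with the following property. Let $n\ge3$, $d\ge(\ln n)^C$ and $S\le d^2/(\ln n)^C$, and fix any $S$-bit regressor.*

*(a) There is a sequence with $\|u_t\|\le1$ and $x_t=w^{\mathrm T}u_t\in\{-1,0,1\}$, where $\|w\|^2\le160^2n^{1+\epsilon}$, on which its expected loss is at least $n/4$.*

*(b) There is a sequence with $\|u_t\|\le1$ and $|x_t|\le1$ on which*

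$$\mathrm E\sum_{t=1}^n(x_t-\hat x_t)^2-\min_{\|w\|\le1}\sum_{t=1}^n(x_t-w^{\mathrm T}u_t)^2\ \ge\ c\,n^{1/2-\epsilon}-1. \tag{3}$$

Both exponents are optimal. Gradient descent has loss at most $\|w\|^2$ in case (a) and regret $O(\sqrt n)$ in case (b) [5]. With quadratic memory, both quantities are $O(d\ln n)$ [3].

The proof repeatedly stretches a hard sequence. Each batch of $K$ observations is replaced by $BK$ random linear combinations of them, hidden under a random additive mask. The batch regressor cancels the mask with $BK$ additional weights. Since every batch uses the same mask, the length is multiplied by $B$ while the dimension grows only additively.

Informally, a regressor with little memory can remove the mask along only a few directions. It must choose those directions before seeing the batch, and by induction it cannot choose them well. Nested levels that force repeated learning also appear in [13]. The reuse of one long random string against a machine too small to store it goes back to Nisan and Zuckerman [14].

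### 3.1. Construction of the Sequences

For use in Section 4, we construct $m\ge1$ sequences at once and call them *channels*. A symbol without its channel superscript denotes the tuple over all channels, and algebraic operations act channel by channel. Information is measured in nats.

Fix integers $Q\ge4$ and $B\ge2$, an even integer $r\ge2$, and $0<\eta\le1/2$. Set $K=Qr$ and $T=BK$.

A *source* of dimension $D\ge T$ and length $N$, a multiple of $K$, consists of random vectors $w^j\in\mathbb R^D$ and random matrices $Y_b^j\in\mathbb R^{K\times D}$, for $j\le m$ and $b\le N/K$. The rows of $Y_b^j$ are the observations of batch $b$, and their labels are $\xi_b^j=Y_b^jw^j$. We require, for every $b$ and $j$:

- **(S1)** $\xi_b$ is standard Gaussian in $\mathbb R^{mK}$.
- **(S2)** Each row $y$ of $Y_b^j$ has $\mathrm E\|y\|^2\le3$, and $\mathrm E\big[\|Y_b^j\|^2/\|\xi_b^j\|^2\big]\le4$.

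An *observer* starts from a fixed state and reads whole batches. It updates its $S$-bit state by arbitrary Borel maps $\sigma_b=g_b(\sigma_{b-1},Y_b,\xi_b)$. The *leak* of the source is

$$\lambda=\sup_{\text{observers}}\ \frac1{mN}\sum_b I(\xi_b;\,Y_b,\sigma_{b-1}). \tag{4}$$

We now stretch a source $(w',Y',\xi')$ of dimension $D$ and length $N'$. Normalize its batches by

$$\bar Y_b^j=Y_b'^j/\|\xi_b'^j\|,\qquad v_b^j=\xi_b'^j/\|\xi_b'^j\|.$$

Draw masks $M^j\in\mathbb R^{T\times D}$ with $\mathcal N(0,1/D)$ entries, and matrices $G_b^j\in\mathbb R^{T\times K}$ with $\mathcal N(0,1)$ entries. All these entries are independent of each other and of the old source. Replace old batch $b$ by a *period*, whose $T$ observations in channel $j$ are the rows of

$$\big[\,I_T\ \ Z_b^j\,\big],\qquad Z_b^j=M^j+\eta\,G_b^j\bar Y_b^j. \tag{5}$$

Divide each period into $B$ consecutive batches. The new weights are

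$$w^j=\frac1\eta\begin{bmatrix}-M^jw'^j\\ w'^j\end{bmatrix}. \tag{6}$$

**Lemma 1:** *Eqs. (5) and (6) define a source of dimension $D+T$ and length $BN'$. The labels of period $b$ are $G_bv_b$, and $\mathrm E\|w^j\|^2\le2\eta^{-2}\,\mathrm E\|w'^j\|^2$.*

*Proof.* Multiplying (5) by (6) cancels the mask and leaves $G_b\bar Y_bw'=G_bv_b$. This vector is standard Gaussian in $\mathbb R^{mT}$, which gives (S1). The weight bound follows from $\mathrm E\|M^jw'^j\|^2=(T/D)\,\mathrm E\|w'^j\|^2$. Each new row has second moment at most $2+4\eta^2\le3$.

For the rest of (S2), fix a channel and a new batch. Let $G$ consist of the $K$ corresponding rows of $G_b^j$, and condition on $\bar Y=\bar Y_b^j$ and $v=v_b^j$. Write $G=\xi v^{\mathrm T}+G_\perp$, where $\xi=Gv$ and $G_\perp=G(I-vv^{\mathrm T})$ are independent. Since $\mathrm E\|\xi\|^{-2}=1/(K-2)$,

$$\mathrm E\frac{\|G\bar Y\|^2}{\|\xi\|^2}=\|v^{\mathrm T}\bar Y\|^2+\frac K{K-2}\|(I-vv^{\mathrm T})\bar Y\|^2\le\frac K{K-2}\|\bar Y\|^2.$$

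The identity block and the independent centered mask each contribute $K/(K-2)$. Because $K\ge8$, the total expectation is at most $\frac K{K-2}(2+4\eta^2)\le4$. ∎

### 3.2. Information Available to the Sequential Regressor

The main step is to show that stretching barely increases the leak.

**Lemma 2:** *If the old source has leak $\lambda'$, then the new source has leak*

$$\lambda\le\Big(1+\frac4Q+\frac1B\Big)\lambda'+\frac{\ln Q}Q+\frac{2\eta^2D}r+\frac S{mTr}. \tag{7}$$

*Proof.* Fix an observer of the new source. Let $\tau_b$ be its state at the start of period $b$, and put

$$\iota_b=I(v_b;\,M,\tau_b,\bar Y_b).$$

*Step 1: use of the old leak.* The tuple $\Omega=(M,G_1,G_2,\ldots)$ is independent of the old source. For fixed $\Omega$, period $b$ is a function of old batch $b$. Thus $\tau_b$ is the state, before batch $b$, of an observer of the old source. The directions $v_b$ are independent of the norms $\|\xi_b'^j\|$, so

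$$\iota_b\le I\big(v_b;\,\Omega,\tau_b,Y_b'\ \big|\ (\|\xi_b'^j\|)_j\big)\le I(\xi_b';\,\Omega,\tau_b,Y_b')=I(\xi_b';\,\tau_b,Y_b'\mid\Omega).$$

Consequently,

$$\sum_b\iota_b\le mN'\lambda'. \tag{8}$$

*Step 2: reduction to one period.* Fix $b$, drop it from the notation, and let $\xi=Gv$ be the labels of the period. The observations and the observer's state at any batch of this period are functions of $Z$, $\tau$ and the earlier labels of the period. The labels within the period are independent. By the chain rule, the $B$ terms that this period contributes to the sum in Eq. (4) add up to at most $I(\xi;Z,\tau)$.

*Step 3: copies of the label direction.* Given $(M,\tau,\bar Y)$, draw $r$ independent copies $v_1,\ldots,v_r$ from the conditional law of $v$, independently of $G$. Put

$$V=(v_1,\ldots,v_r),\qquad \zeta_i=Gv_i,\qquad F=(\tau,\bar Y,V).$$

The matrix $G$ is independent of $(M,\tau,\bar Y,v)$, so each $(\zeta_i,Z,\tau)$ has the law of $(\xi,Z,\tau)$. Also, $\zeta_i$ is standard Gaussian given $F$, and is therefore independent of $F$. Hence

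$$I(\xi;Z,\tau)\le I(\zeta_i;Z,\zeta_{<i},F)=I(\zeta_i;\zeta_{<i}\mid F)+I(\zeta_i;Z\mid\zeta_{<i},F).$$

Summing over $i$, and using the chain rule and data processing,

$$r\,I(\xi;Z,\tau)\le\sum_{i=1}^rI(\zeta_i;\zeta_{<i}\mid F)+I(G;Z\mid F). \tag{9}$$

*Step 4: the mask hides $G$.* Given $(G,\bar Y)$, the matrix $Z$ is a translate of $M$. Since $G$ is independent of $(M,F)$,

$$I(G;Z\mid F)\le I(G,\tau,V;Z\mid\bar Y)=I(G;Z\mid\bar Y)+I(\tau,V;M\mid\bar Y).$$

The mask is independent of $(G,\bar Y)$. The first term is therefore at most the mean divergence of the translated Gaussian law from the centered one:

$$I(G;Z\mid\bar Y)\le\frac D2\sum_j\mathrm E\|\eta G^j\bar Y^j\|^2\le2\eta^2DTm.$$

The copies $v_i$ are independent given $(M,\tau,\bar Y)$, so the second term is at most

$$H(\tau)+\sum_{i=1}^rI(v_i;M\mid\tau,\bar Y)\le S+r\iota.$$

We obtain

$$I(G;Z\mid F)\le2\eta^2DTm+S+r\iota. \tag{10}$$

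*Step 5: the copies are nearly orthogonal.* Let $\theta_{ij}$ be the angle between $v_i^j$ and the span of $v_1^j,\ldots,v_{i-1}^j$, with $\theta_{1j}=\pi/2$. Given $F$ and $\zeta_{<i}$, the entries of $\zeta_i$ are independent Gaussians, with variance $\sin^2\theta_{ij}$ in channel $j$. Therefore

$$I(\zeta_i;\zeta_{<i}\mid F)=T\,\mathrm E\sum_j\ln\frac1{\sin\theta_{ij}}. \tag{11}$$

For a uniform unit vector in $\mathbb R^K$ and a fixed subspace of dimension $r$, the variable $\sin^2\theta$ has the beta distribution with parameters $((K-r)/2,\,r/2)$. Since $r$ is even,

$$\mathrm E\,(\sin\theta)^{-(K-2r)}=\prod_{k=0}^{r/2-1}\frac{K-r+2k}{r+2k}\le Q^{r/2}.$$

The same upper bound holds for smaller subspaces.

Now use the variational inequality $\mathrm E_P f\le\mathrm{KL}(P\|P_0)+\ln\mathrm E_{P_0}e^f$. Take $P$ to be the law of $(v_i,v_{<i})$, take $P_0$ to be the product of its two marginals, and let $f=(K-2r)\sum_j\ln(1/\sin\theta_{ij})$. By (S1), the $m$ components of $v_i$ are independent and uniform. By data processing, $\mathrm{KL}(P\|P_0)=I(v_i;v_{<i})\le\iota$. Thus

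$$\mathrm E\sum_j\ln\frac1{\sin\theta_{ij}}\le\frac{\iota+(mr/2)\ln Q}{K-2r}. \tag{12}$$

Combining Eqs. (9) to (12) gives

$$\frac{I(\xi;Z,\tau)}{mT}\le\Big(\frac Q{Q-2}+\frac1B\Big)\frac{\iota}{mK}+\frac{\ln Q}{2(Q-2)}+\frac{2\eta^2D}r+\frac S{mTr}.$$

Average over the $N'/K$ periods, and apply Step 2, Eq. (8) and $Q\ge4$. ∎

### 3.3. Choice of the Parameters

We now iterate the construction and convert its labels to signs.

**Lemma 3:** *For each $\epsilon\in(0,1/2)$ there is a constant $C$ with the following property. Suppose that $N\ge3$, $d\ge(\ln N)^C$ and $S\le md^2/(\ln N)^C$, and put $W=160N^{(1+\epsilon)/2}$. Then there are random vectors $w^1,\ldots,w^m\in\mathbb R^d$ and random pairs $(u_k,s_k)$, $k\le mN$, assigned cyclically to channels $j(k)$, such that:*

*(i) $\|u_k\|\le1$, $\Pr(u_k\ne0)\ge1/2$, and $s_k$ is a fair sign.*

*(ii) The outcome $x_k=s_k\mathbf 1\{u_k\ne0\}$ equals $u_k^{\mathrm T}w^{j(k)}$, and $\Pr(\|w^j\|>W)\le1/32$ for every $j$.*

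*(iii) Every $S$-bit regressor that reads the pairs $(u_k,x_k)$ satisfies*

$$\sum_k I(s_k;\,u_k,\sigma_{k-1},\omega)\le mN/16.$$

*Proof.* If $N\le d$, use distinct coordinate vectors in each channel, with independent signs. Otherwise set

$$L=\max(\lceil\ln N\rceil,1100),\quad Q=L^2,\quad B=L^{\lceil6/\epsilon\rceil},\quad \eta^2=\frac1{2(L+1)BQ^2}.$$

Let $r$ be the largest even integer with $(L+1)BQr\le d$. For $C$ large enough, the hypotheses give

$$r\ge\max\Big(2,\ \frac d{2(L+1)BQ}\Big),\qquad S\le mBr^2.$$

Choose $\ell\ge0$ with $KB^\ell\le N<KB^{\ell+1}$, and let $h=\lceil N/(KB^\ell)\rceil$. Then $\ell\le L$ and $h\le B$.

Start with the source whose observations in each channel are the first $hK$ coordinate vectors of $\mathbb R^T$. Its weights are independent standard Gaussians on these coordinates and zero elsewhere, so its leak is zero. Stretch it $\ell$ times. The resulting length $N_*=hKB^\ell$ lies in $[N,2N]$. The dimension is at most $(L+1)T\le d$, and we pad with zeros.

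At each step, the last two terms of Eq. (7) are each at most $1/Q$. The final leak is therefore at most

$$L\Big(1+\frac5{L^2}\Big)^L\,\frac{2+2\ln L}{L^2}\le\frac{4(1+\ln L)}L\le\frac1{32}. \tag{13}$$

Since $2\eta^{-2}\le L^6B$, Lemma 1 gives

$$\mathrm E\|w^j\|^2\le N_*L^{6\ell}\le N_*B^{\epsilon\ell}\le2N^{1+\epsilon}.$$

Keep the first $N$ samples of each channel and interleave the channels. For the $k$-th sample $(y,\xi)$, let $s_k=\operatorname{sign}\xi$. Put $u_k=y/(20|\xi|)$ if this vector has norm at most 1, and $u_k=0$ otherwise. Multiply the weights by 20. Then

$$\Pr(u_k=0)\le\Pr(|\xi|<1/4)+\Pr(\|y\|>5)\le\tfrac15+\tfrac3{25},$$

which proves (i). Markov's inequality gives (ii).

For (iii), fix the seed, so that the regressor defines an observer of the source. Consider sample $k$ of batch $b$. Let $\sigma$ be the state at the start of that batch, and let $\xi_-$ denote the earlier labels in the batch. The pair $(u_k,\sigma_{k-1})$ is a function of $(Y_b,\sigma,\xi_-,|\xi|)$, and $s_k$ is independent of $(\xi_-,|\xi|)$. Hence

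$$I(s_k;u_k,\sigma_{k-1})\le I(\xi;Y_b,\sigma\mid\xi_-).$$

By the chain rule and Eq. (13), these terms add up to at most $mN_*/32\le mN/16$. Finally, average over the seed. ∎

### 3.4. Losses of the Sequential and Batch Regressors

Let $s$ be a fair sign, and let a random variable $F$ determine an estimate $\hat s$ and an event $A$. Pinsker's inequality gives $\mathrm E[\mathrm E[s|F]^2]\le2I(s;F)$. Thus

$$\mathrm E\big[\mathbf 1_A(s-\hat s)^2\big]\ge\mathrm E\big[\mathbf 1_A(1-\mathrm E[s|F]^2)\big]\ge\Pr(A)-2I(s;F). \tag{14}$$

To pass to small weights, fix an integer $q\ge1$ and put $\beta=1/(4\sqrt q)$. The *$q$-fold sequence* presents each $u_k$ of Lemma 3 in $q$ consecutive rounds. Given the source, the outcomes are independent signs, with mean $\beta x_k$ in those rounds.

**Lemma 4:** *Under the hypotheses of Lemma 3, let the batch regressor use $\beta w^j$ in channel $j$ if $\|w^j\|\le W$, and zero otherwise. On the $q$-fold sequence, the expected loss of every $S$-bit regressor exceeds that of this batch regressor by at least $mN/80$.*

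*Proof.* In each round, the expected loss of either regressor is the same noise variance plus the mean squared distance of its estimate from $\beta x_k$. We compare these distances.

Let $\sigma_{k-1}$ be the sequential regressor's state before the $k$-th group of rounds. A regressor that reads $(u_k,x_k)$ can simulate the whole group, drawing the noise from an enlarged seed. Lemma 3(iii) therefore applies to these states. It remains valid with the original seed $\omega$, because discarding the added part of the seed cannot increase information.

Let $F_k$ consist of $u_k$, $\sigma_{k-1}$, $\omega$ and the $q$ outcomes of the group. It determines every estimate in the group. A sign of mean $\pm\beta$ has divergence at most $\beta^2$ from a fair sign, so

$$I(s_k;F_k)\le I(s_k;u_k,\sigma_{k-1},\omega)+q\beta^2.$$

Recall that $q\beta^2=1/16$. Applying Eq. (14) with $A=\{u_k\ne0\}$, the sequential regressor's total mean squared distance is at least

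$$q\beta^2\sum_k\Big(\frac12-2I(s_k;F_k)\Big)\ge\frac{mN}{16}\Big(\frac12-\frac18-\frac18\Big)=\frac{mN}{64}.$$

The batch regressor has distance zero except in channels with $\|w^j\|>W$. Its total is at most $(m/32)Nq\beta^2=mN/512$. The difference exceeds $mN/80$. ∎

### 3.5. Proof of the Theorem

For (a), apply Lemma 3 with $m=1$ and $N=n$. By Eq. (14), the expected loss is at least $n/2-n/8$. The loss never exceeds $4n$, so the event $\|w\|>W$ contributes at most $n/8$. Some realization with $\|w\|\le W$ therefore has expected loss at least $n/4$.

For (b), take $m=1$, $N=\lfloor n^{1/2-\epsilon}/41\rfloor$ and $q=\lceil W^2/16\rceil$. If $N<3$, the claim holds for the zero sequence when $c$ is small. Otherwise $\beta W\le1$, and

$$qN\le1601N^{2+\epsilon}\le n.$$

Pad the $q$-fold sequence with zeros to length $n$. By Lemma 4, some realization has expected regret at least $N/80$. This proves Theorem 1. ∎

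## 4. LOWER BOUND ON THE REGRET FOR PIECEWISE LINEAR REGRESSION

We return to the windows of a scalar sequence. By Proposition 1(c), the analogue of Theorem 1 fails for one region. A second region changes this, because it can absorb the windows that occur while a new vector is being shifted in.

Call a partition with $J\ge2$ regions *$\rho$-isolating*, for $0<\rho\le1$, if there are $\mu\in[-1,1]$ and $a_1,\ldots,a_{J-1}\in\mathbb R^p$ such that the following holds whenever $j<J$, $z_1=0$ and $\|z\|_\infty\le\rho$:

- The window $a_j+z$ lies in $\mathcal R_j$.
- If its samples are placed between two runs of $p$ copies of $\mu$, every other window of the resulting string lies in $\mathcal R_J$.

Two standard types of partition have this property.

*Concentric regions.* Partition according to $\|\underline y\|_\infty$ into shells with outer radii $0<r_1<\cdots<r_J=1$, each shell containing its outer boundary. Take $\mu=1$, $a_j=[r_j,0,\ldots,0]^{\mathrm T}$ and $\rho=r_1$.

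*Thresholds on the newest sample.* Partition according to which of $J$ intervals contains $y[t]$. Let $\mu$ be the midpoint of interval $J$, and let $\rho$ be less than half its length. Take $a_j=[c_j,\mu,\ldots,\mu]^{\mathrm T}$ with $c_j$ in interval $j$.

**Theorem 2:** *There is an absolute constant $c>0$, and for each $\epsilon\in(0,1/2)$ a constant $C$, with the following property. For every $\rho$-isolating partition into $J\ge2$ regions, if $n\ge Jp^2$, $p\ge(\ln n)^C$ and $S\le Jp^2/(\ln n)^C$, then*

$$R_n(S)\ \ge\ c\,\rho\,J\Big(\frac nJ\Big)^{1/2-\epsilon}-J. \tag{15}$$

The bound also holds against unconstrained batch weights, as in [1]. Charging the batch regressor the penalty $\delta\sum_j\|w_j\|^2$ of [2] lowers it by at most $\delta J$.

*Proof.* Put $m=J-1$, $d=\lfloor(p-1)/2\rfloor-1$ and $N=\lfloor c_1\rho(n/J)^{1/2-\epsilon}\rfloor$, where $c_1\le1$ is an absolute constant chosen below. Since $R_n(S)\ge0$, we may assume $N\ge3$. For $C$ large enough, we have $d\ge p/4$ and the hypotheses of Lemma 3 hold.

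*Encoding a vector as a window.* Kashin's theorem [15] states that $\mathbb R^k$ has a subspace of dimension $\lfloor k/2\rfloor$ on which $\|w\|_1$ is at least an absolute positive constant times $\sqrt k\,\|w\|$. Apply it to the last $p-1$ coordinates, and intersect with the orthogonal complement of $a_j$. This yields a $d$-dimensional subspace $E_j\subset\mathbb R^p$ on which

$$w_1=0,\qquad w^{\mathrm T}a_j=0,\qquad \|w\|_1\ge\kappa\sqrt p\,\|w\|,$$

with $\kappa>0$ absolute. Identify the space of channel $j$ isometrically with $E_j$.

For $u\in E_j$ with $\|u\|\le1$, the functional $w\mapsto\kappa\rho\sqrt p\,w^{\mathrm T}u$ is bounded by $\rho\|w\|_1$ on $E_j$. By the Hahn–Banach theorem, there is a vector $z=z_j(u)$ with $z_1=0$ and $\|z\|_\infty\le\rho$ such that

$$w^{\mathrm T}\big(a_j+z_j(u)\big)=\kappa\rho\sqrt p\;w^{\mathrm T}u\qquad\text{for all }w\in E_j. \tag{16}$$

Choosing the solution of least Euclidean norm makes $z_j$ a Borel function.

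*The sequences.* Take the $q$-fold sequence with $q=\lceil W^2/(16\kappa^2\rho^2p)\rceil$. Replace each round, with observation $u$ in channel $j$, by a *frame* of $2p$ time steps. The frame consists of the samples of $a_j+z_j(u)$, oldest first, followed by $p$ copies of $\mu$. The outcome at its $p$-th step is the outcome of the round, and its other outcomes are zero. Before the first frame and after the last, let $y[t]=\mu$ and $x[t]=0$.

Since $p\le\sqrt{n/J}$ and $N^{2+\epsilon}\le c_1^2\rho^2n/J$, the frames have total length

$$2pqmN\le2pmN+\frac{3200\,mN^{2+\epsilon}}{\kappa^2\rho^2}\le\Big(2c_1+\frac{3200\,c_1^2}{\kappa^2}\Big)n.$$

Choose $c_1$ so that this is at most $n$. The window at the $p$-th step of a frame for channel $j$ lies in $\mathcal R_j$, and all other windows lie in $\mathcal R_J$.

*The batch regressor.* Use zero weights in $\mathcal R_J$. In $\mathcal R_j$, $j<J$, use $\beta w^j/(\kappa\rho\sqrt p)$ if $\|w^j\|\le W$, and zero otherwise. The choice of $q$ makes all these norms at most 1. By Eq. (16), the total loss equals that of the batch regressor in Lemma 4.

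*The sequential regressor.* Every window in a frame is determined by that frame's $j$ and $u$. An $S$-bit regressor for the scalar sequences therefore defines an $S$-bit regressor for the $q$-fold sequence. The latter obtains its estimate by simulating the frame up to step $p$, and updates its state by simulating the entire frame. Its loss is no larger, because it omits the losses at the other steps.

By Lemma 4, some realization $(x^n,y^n)$ has expected regret at least $(J-1)N/80$. This gives Eq. (15) with $c=c_1/160$. ∎

To compare the bounds, fix $J$ and $\rho$, and let $p\to\infty$ with $n=p^k$ and $S=p^\gamma$ for fixed $k>2$ and $\gamma>1$. Proposition 1 and Theorem 2 then give the following values of $R_n(S)$.

| Partition | $1<\gamma<2$ | $\gamma>2$ |
|---|---|---|
| One region | $O(p\ln n)$ | $O(p\ln n)$ |
| $J\ge2$, isolating | between $n^{1/2-o(1)}$ and $O(\sqrt{pn})$ | $O(p\ln n)$ |

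## 5. CONCLUSIONS

For concentric and threshold partitions, logarithmic regret in piecewise linear regression requires $Jp^2$ bits of memory, up to powers of $\ln n$. The linear storage of fast least squares therefore does not extend even to two regions. No sketched, low-rank or other subquadratic method improves the worst-case exponent of gradient descent, either in this problem or in linear regression with vector observations.

The results concern memory and do not bound running time. They leave open the exact power of $\ln n$ at the threshold, the removal of the factor $n^{\epsilon}$, and a factor $\sqrt p$ between Theorem 2 and Proposition 1(b).

## 6. REFERENCES

[1] G.C. Zeitler, A.C. Singer, and S.S. Kozat, "Universal piecewise linear regression of individual sequences: Lower bound," in *Proc. ICASSP*, 2007, vol. III, pp. 841–844.

[2] S.S. Kozat, A.C. Singer, and G.C. Zeitler, "Universal piecewise linear prediction via context trees," *IEEE Transactions on Signal Processing*, vol. 55, no. 7, pp. 3730–3745, 2007.

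[3] V. Vovk, "Competitive on-line statistics," *International Statistical Review*, vol. 69, pp. 213–248, 2001.

[4] L. Ljung, M. Morf, and D. Falconer, "Fast calculation of gain matrices for recursive estimation schemes," *International Journal of Control*, vol. 27, no. 1, pp. 1–19, 1978.

[5] N. Cesa-Bianchi, P.M. Long, and M.K. Warmuth, "Worst-case quadratic loss bounds for prediction using linear functions and gradient descent," *IEEE Transactions on Neural Networks*, vol. 7, no. 3, pp. 604–619, 1996.

[6] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[7] H. Luo, A. Agarwal, N. Cesa-Bianchi, and J. Langford, "Efficient second order online learning by sketching," in *Proc. NIPS*, 2016.

[8] R. Raz, "Fast learning requires good memory: A time-space lower bound for parity learning," in *Proc. FOCS*, 2016.

[9] Y. Dagan, G. Kur, and O. Shamir, "Space lower bounds for linear prediction in the streaming model," in *Proc. COLT*, 2019.

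[10] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," in *Proc. STOC*, 2019.

[11] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, September 2026.

[12] A. Marsden, V. Sharan, A. Sidford, and G. Valiant, "Efficient convex optimization requires superlinear memory," in *Proc. COLT*, 2022.

[13] M. Blanchard, "Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems," in *Proc. FOCS*, 2024.

[14] N. Nisan and D. Zuckerman, "Randomness is linear in space," *Journal of Computer and System Sciences*, vol. 52, no. 1, pp. 43–52, 1996.

[15] B.S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Mathematics of the USSR-Izvestiya*, vol. 11, no. 2, pp. 317–333, 1977.
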